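\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\R^{d_x}}
\newcommand{\sY}{\R^{d_y}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{One inequality behind the finite characterizations\\ of smooth min-max games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case guarantees for first-order min-max methods rest on inequalities that link the values
and gradients of the objective at two points. Krivchenko, Gasnikov and Kovalev recently
strengthened these inequalities for smooth strongly-convex-strongly-concave functions. We give a
simpler, self-contained proof of their theorem. All of its function-value constraints are instances
of one inequality, which is proved by bounding the objective from above and from below at one
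explicit point. The same inequality gives their constraints for cocoercive operators, for every
condition number.
\end{abstract}

\section{Introduction}

The subject of this note is the saddle point problem
\begin{equation*}
  \min_{x\in\sX}\ \max_{y\in\sY}\ f(x,y)
\end{equation*}
with a smooth objective that is strongly convex in $x$ and strongly concave in $y$.

A first-order method sees $f$ at finitely many points. Performance estimation \cite{DT} therefore
replaces $f$ by a list of inequalities between the data at those points, and the quality of the
resulting guarantee depends on the strength of the list. Exact lists, called interpolation
conditions, are known for smooth strongly convex functions \cite{THG1}, for smooth nonconvex
functions \cite{THG2} and for nonsmooth convex--concave functions \cite{KGK24}. For smooth min-max
games, one approach adds the mixed points $(x_i,y_j)$ to the data; see, for example, \cite{SWA}.
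Krivchenko, Gasnikov and Kovalev \cite[Theorem~7]{KGK} instead found stronger constraints on the
original data. This is their main theorem, restated below as Theorem~\ref{thm:main}.

Their proof, the only one we know, treats the constraints separately. One is deduced from the
nonsmooth interpolation theorem of \cite{KGK24} through three lemmas. The next is obtained by
transforming $f$ twice, minimizing over $x$ and undoing both transformations. The last needs a
mirrored argument with two further auxiliary functions. A correspondence between function classes
then transfers the result to cocoercive operators.

We replace these steps by one computation with $f$ itself. Strong convexity--concavity, smoothness
and cocoercivity all give the same two-sided bound on the Taylor remainder, with the constants
$(\mu,\infty)$, $(-L,L)$ and $(0,L)$ respectively. We take the lower bound from one pair of
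constants and the upper bound from another, and compare them at a single point. Each
function-value constraint is then read off by inserting constants. No interpolation theorem,
auxiliary function, mirrored argument or change of class is needed.

Comparing two quadratic bounds at a third point is a classical device \cite[Theorem~2.1.5]{Nes},
and it also underlies the minimization step in \cite{KGK}. Gramlich, Ebenbauer and Scherer
\cite[Lemma~2]{GES} give the resulting inequality for matrix bounds on the remainder. When all
constants are finite, our Theorem~\ref{thm:one} is a block-diagonal case of theirs, rearranged. Our
contribution is to center the comparison at the mixed point $(x_1,y_0)$, where infinite constants
cause no difficulty, and to observe that this one form contains the constraints of \cite{KGK}. None
of the cited results is used in our proofs.

\section{Preliminaries}

Norms are Euclidean, $z=(x,y)$, and $f:\sX\times\sY\to\R$ is continuously differentiable. We write
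$g^x=\nabla_x f$ and $g^y=\nabla_y f$, and call $g^z=(g^x,-g^y)$ the operator of $f$. For two points
$z_0,z_1$, a subscript indicates the point of evaluation and $\Delta$ denotes the increment from
$z_0$ to $z_1$. Thus $\Delta x=x_1-x_0$, $\Delta g^x=g^x_1-g^x_0$, and so on. As in \cite{KGK}, let
\begin{equation*}
  d(z_1,z_0):=f_1-f_0-\langle g^x_0,\Delta x\rangle-\langle g^y_1,\Delta y\rangle .
\end{equation*}

\begin{definition}
Each property below means that the inequality next to it holds for all $z_0,z_1$:
\begin{align*}
  &\text{$f$ is $\mu$-strongly-convex-strongly-concave ($\mu$-SCSC):}
     &&\langle\Delta g^z,\Delta z\rangle\geqslant\mu\|\Delta z\|^2,\\
  &\text{$f$ is $L$-smooth:}
     &&\|\Delta g^z\|\leqslant L\|\Delta z\|,\\
  &\text{$f$ has a $1/L$-cocoercive operator:}
     &&\langle\Delta g^z,\Delta z\rangle\geqslant\tfrac1L\|\Delta g^z\|^2 .
\end{align*}
\end{definition}

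For $0<\mu<L$, the two classes of interest are\footnote{In \cite{KGK} the operator is a selection
of partial subgradients. This gives the same two classes. In both, the selection is Lipschitz, so
the bounds $\langle g^x(x,y),u\rangle\leqslant f(x+u,y)-f(x,y)\leqslant\langle g^x(x+u,y),u\rangle$
and their analogues in $y$ show that $g^x,g^y$ are continuous partial gradients of $f$.}
\begin{align*}
  \mathcal S_{\mu,L}&:\ \text{$\mu$-SCSC and $L$-smooth},\\
  \mathcal S^{cc}_{\mu,L}&:\ \text{$\mu$-SCSC with a $1/L$-cocoercive operator}.
\end{align*}
Throughout, $\infty\cdot0=0$ and $1/\infty=0$.

\begin{definition}
Let $m\in\R$ and $M\in\R\cup\{\infty\}$. The pair $(m,M)$ is \emph{admissible} for $f$ if, for all
$z,u,v$, the remainder
$R:=f(x+u,y+v)-f(z)-\langle g^x(z),u\rangle-\langle g^y(z),v\rangle$ satisfies
\begin{equation}\label{eq:adm}
  \frac m2\|u\|^2-\frac M2\|v\|^2\ \leqslant\ R\ \leqslant\ \frac M2\|u\|^2-\frac m2\|v\|^2 .
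\end{equation}
\end{definition}

When $M=\infty$, the lower bound is a restriction only for $v=0$, and the upper bound only for
$u=0$.

\section{Auxiliary results}

The main theorem needs only parts (a) and (b) of the next lemma. They are the textbook tangent
inequality for strong convexity and the descent lemma. We prove them for completeness.

\begin{lemma}\label{lem:adm}
The following pairs are admissible for $f$:
\begin{itemize}
  \item[\rm(a)] $(\mu,\infty)$, if $f$ is $\mu$-SCSC;
  \item[\rm(b)] $(-L,L)$, if $f$ is $L$-smooth;
  \item[\rm(c)] $(0,L)$, if $f$ has a $1/L$-cocoercive operator.
\end{itemize}
\end{lemma}

\begin{proof}
Put $h=(u,v)$, $\bar h=(u,-v)$ and $G_t=g^z(z+th)-g^z(z)$. Then
$R=\int_0^1\langle G_t,\bar h\rangle\,dt$, so it suffices to integrate the following bounds.

(a) We have $\langle G_t,h\rangle\geqslant\mu t\|h\|^2$, where $\bar h=h$ if $v=0$, and
$\bar h=-h$ if $u=0$.

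(b) By Cauchy--Schwarz, $|\langle G_t,\bar h\rangle|\leqslant Lt\|h\|^2$.

(c) Cocoercivity says that $\|G_t-\frac{Lt}2h\|\leqslant\frac{Lt}2\|h\|$. Since
$\langle h,\bar h\rangle=\|u\|^2-\|v\|^2$, Cauchy--Schwarz gives
$-Lt\|v\|^2\leqslant\langle G_t,\bar h\rangle\leqslant Lt\|u\|^2$.
\end{proof}

\section{Constraints for smooth convex--concave functions}

\begin{theorem}\label{thm:one}
Let $(m_0,M_0)$ and $(m_1,M_1)$ be admissible for $f$, with $m_0<M_1$ and $m_1<M_0$. Then, for all
$z_0,z_1$,
\begin{equation}\label{eq:one}
  d(z_1,z_0)\geqslant\frac{m_0}2\|\Delta x\|^2+\frac{m_1}2\|\Delta y\|^2
  +\frac{\|\Delta g^x-m_0\Delta x\|^2}{2(M_1-m_0)}
  +\frac{\|\Delta g^y+m_1\Delta y\|^2}{2(M_0-m_1)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $w=(x_1-u,\ y_0-v)$, where
\begin{equation*}
  u=\frac{\Delta g^x-m_0\Delta x}{M_1-m_0},\qquad
  v=\frac{\Delta g^y+m_1\Delta y}{M_0-m_1}.
\end{equation*}
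The lower bound in \eqref{eq:adm} at $z_0$ and the upper bound at $z_1$ give
\begin{align*}
  f(w)&\geqslant f_0+\langle g^x_0,\Delta x-u\rangle-\langle g^y_0,v\rangle
        +\frac{m_0}2\|\Delta x-u\|^2-\frac{M_0}2\|v\|^2,\\
  f(w)&\leqslant f_1-\langle g^x_1,u\rangle-\langle g^y_1,\Delta y+v\rangle
        +\frac{M_1}2\|u\|^2-\frac{m_1}2\|\Delta y+v\|^2 .
\end{align*}
All terms are finite, because $u=0$ if $M_1=\infty$ and $v=0$ if $M_0=\infty$. Subtracting, we get
\begin{align*}
  d(z_1,z_0)\geqslant{}&\frac{m_0}2\|\Delta x\|^2
      +\langle\Delta g^x-m_0\Delta x,u\rangle-\frac{M_1-m_0}2\|u\|^2\\
  &+\frac{m_1}2\|\Delta y\|^2
      +\langle\Delta g^y+m_1\Delta y,v\rangle-\frac{M_0-m_1}2\|v\|^2 ,
\end{align*}
which is \eqref{eq:one} by the choice of $u$ and $v$.
\end{proof}

\begin{theorem}[{\cite[Theorem~7]{KGK}}]\label{thm:main}
Every $f\in\mathcal S_{\mu,L}$ satisfies, for all $z_0,z_1$,
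\begin{align}
  0&\geqslant\|\Delta g^z\|^2-L^2\|\Delta z\|^2,\label{eq:s1}\\
  d(z_1,z_0)&\geqslant\frac\mu2\|\Delta z\|^2,\label{eq:s2}\\
  d(z_1,z_0)&\geqslant\frac{\|\Delta g^x-\mu\Delta x\|^2}{2(L-\mu)}
      +\frac\mu2\|\Delta x\|^2-\frac L2\|\Delta y\|^2,\label{eq:s3}\\
  d(z_1,z_0)&\geqslant\frac{\|\Delta g^y+\mu\Delta y\|^2}{2(L-\mu)}
      +\frac\mu2\|\Delta y\|^2-\frac L2\|\Delta x\|^2.\label{eq:s4}
\end{align}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:s1} is the definition of $L$-smoothness. The others are \eqref{eq:one} for the
following pairs, which are admissible by Lemma~\ref{lem:adm}:
\begin{equation*}
  \begin{array}{c|ccc}
              & \eqref{eq:s2} & \eqref{eq:s3} & \eqref{eq:s4}\\ \hline
    (m_0,M_0) & (\mu,\infty)  & (\mu,\infty)  & (-L,L)\\
    (m_1,M_1) & (\mu,\infty)  & (-L,L)        & (\mu,\infty)
  \end{array}\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[{\cite[Theorem~8]{KGK}}]\label{thm:cc}
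Every $f\in\mathcal S^{cc}_{\mu,L}$ satisfies, for all $z_0,z_1$,
\begin{align*}
  0&\geqslant\frac1L\|\Delta g^z\|^2-\langle\Delta g^z,\Delta z\rangle,\\
  d(z_1,z_0)&\geqslant\frac\mu2\|\Delta z\|^2,\\
  d(z_1,z_0)&\geqslant\frac{\|\Delta g^x-\mu\Delta x\|^2}{2(L-\mu)}+\frac\mu2\|\Delta x\|^2,\\
  d(z_1,z_0)&\geqslant\frac{\|\Delta g^y+\mu\Delta y\|^2}{2(L-\mu)}+\frac\mu2\|\Delta y\|^2 .
\end{align*}
\end{theorem}

\begin{proof}
The first inequality is the definition of cocoercivity. For the others, use the same table with
$(0,L)$ in place of $(-L,L)$.
\end{proof}

In \cite{KGK}, Theorem~\ref{thm:cc} is derived from a correspondence between $\mathcal S_{\mu,L}$
and $\mathcal S^{cc}_{\mu+L,\,2L}$. Under the standing assumption $\mu>0$, this reaches only
cocoercive classes with condition number $2L/(\mu+L)<2$. For the others, Theorem~\ref{thm:main}
would first have to be extended to $\mu\leqslant0$. The proof above covers all condition numbers
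directly.

\section{Example: the remaining choice of constants}

The table uses three of the four ways to choose from $(\mu,\infty)$ and $(-L,L)$. Taking $(-L,L)$
twice in \eqref{eq:one} and expanding the squares gives
\begin{equation}\label{eq:fourth}
  d(z_1,z_0)\geqslant\frac12\langle\Delta g^z,\Delta z\rangle
     +\frac1{4L}\left(\|\Delta g^z\|^2-L^2\|\Delta z\|^2\right).
\end{equation}
This is the known interpolation inequality for smooth nonconvex functions
\cite[Section~3.4]{THG2}, in the present notation. Since
$d(z_1,z_0)+d(z_0,z_1)=\langle\Delta g^z,\Delta z\rangle$, adding \eqref{eq:fourth} for the two
orders of the points yields \eqref{eq:s1}.

On finite data, replacing \eqref{eq:s1} by \eqref{eq:fourth} makes the list in
Theorem~\ref{thm:main} strictly stronger. To see this, let $d_x=d_y=1$ and $c=(L+\mu)/2$, and take
\begin{align*}
  z_0&=(0,0), & (g^x_0,g^y_0)&=(0,0), & f_0&=0,\\
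  z_1&=(1,0), & (g^x_1,g^y_1)&=\bigl(c,\sqrt{L^2-c^2}\bigr), & f_1&=(L+3\mu)/8 .
\end{align*}
Then \eqref{eq:s1} holds with equality, $d(z_1,z_0)=(L+3\mu)/8$ and $d(z_0,z_1)=(3L+\mu)/8$. For
either order of the points, the right-hand sides of \eqref{eq:s2}, \eqref{eq:s3} and \eqref{eq:s4}
are $\mu/2$, $(L+3\mu)/8$ and $(\mu-L)/8$. So the data satisfy all four constraints. They violate
\eqref{eq:fourth}, which requires $d(z_1,z_0)\geqslant(L+\mu)/4$, and hence come from no function in
$\mathcal S_{\mu,L}$.

\section{Conclusion}

The function-value constraints of \cite{KGK}, for both Lipschitz and cocoercive operators, are
instances of inequality \eqref{eq:one}. Its proof uses two Taylor bounds and one auxiliary point.
The one unused choice of constants for $\mathcal S_{\mu,L}$ shows that
\eqref{eq:s1}--\eqref{eq:s4} are not interpolation conditions, even for two points. We do not claim
that adding \eqref{eq:fourth} makes them sufficient.

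\end{document}
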